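# Age of Information in Large Homogeneous Downlinks Without Feedback: One Code Layer or Many?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Yang, Sadeghi, and Zhou compared the average age of information (AoI) of broadcast and unicast transmission from a base station (BS) to $N$ user equipments (UEs). We study the minimum AoI over all causal codes as $N\to\infty$, for statistically identical channels without feedback. We assume sampling at will, shared randomness, polynomially small undetected error, and correlation confined to small clusters of UEs. The information per UE grows faster than $\ln N$ and slower than $N^2$. Let $C$ and $V$ be the channel capacity and dispersion, and let $M$ be the time needed to send one update to every UE at rate $C$. On the binary erasure channel, we prove that the minimum average AoI is

$$\frac M2+(1+o(1))\,\frac34\left(\frac{2V}{C^2}\right)^{1/3}M^{2/3}.$$

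On the Gaussian channel with fixed signal-to-noise ratio (SNR) $\gamma$, the second term is multiplied by a factor that lies asymptotically between $\theta^{1/3}$ and $\min\{1,c_0\theta^{1/3}\}$. Here $\theta=\gamma/((1+\gamma)\ln(1+\gamma))$ and $c_0$ is an absolute constant. The factor therefore tends to one at low SNR and has order $(\ln\gamma)^{-1/3}$ at high SNR. This decay is achieved by superposition coding, although all UEs have the same SNR.

**Index Terms:** Age of information, channel dispersion, converse, tree codes, superposition coding.

## I. Introduction

A controller in an automated factory must keep many devices informed through one wireless channel. The freshness of a device's information is measured by its AoI, the time since its newest update was generated [1]. Long codewords use the channel efficiently but deliver old information. Short codewords deliver fresh information but pay the finite blocklength penalty [2].

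Tang et al. [3] studied the two ends of this tradeoff. Their broadcast scheme encodes the updates of all UEs in one packet, and their unicast scheme encodes each update separately. They derived the average AoI of both schemes and thresholds for choosing between them. Their analysis does not bound what other codes can achieve.

Lower bounds are known in several related models. Kadota et al. [4] bounded the AoI of all scheduling policies over unreliable links, and Chen and Saeedi Bidokhti [5] allowed coding for two users with feedback. Feng, Gong, and Zhang [6] characterized the minimum AoI of linear precoding over a noiseless multi-antenna channel. Najm, Telatar, and Nasser [7] studied coding for one source over an erasure channel. On the constructive side, Zheng et al. [8] optimized the AoI of short packet rate splitting.

The closest coding results concern streaming. Lee, Tan, and Khisti analyzed tree codes near capacity [9] and proved a matching converse in part of the moderate deviations regime [10]. Su et al. [11] found the dispersion of random linear streaming codes. Joshi, Kochman, and Wornell [12] found the best delay exponent among full-rank codes.

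These results do not determine the AoI cost of noise in a large downlink. That cost arises in the central limit regime. Moreover, a converse must allow the BS to choose which updates to send, and must allow the UEs to miss updates or decode them out of order. Under the assumptions of Section II, our contributions are as follows.

- We determine the second-order term of the minimum AoI on the erasure channel, including its constant. The converse covers all causal codes, including nonlinear ones. It rests on an extremal property of the running maximum of a Gaussian random walk.
- On the Gaussian channel considered in [3], we determine the second-order coefficient within an absolute factor at every SNR. The ratio of our bounds tends to one at low SNR. The exact coefficient at a fixed SNR remains open.
- We show that the erasure channel formula overestimates the second-order term on the Gaussian channel by a factor that grows without bound with the SNR.

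Section II gives the model and Section III states the bounds. Sections IV and V compare them with [3] and evaluate them. Section VI concludes, and the proofs are in the appendices.

## II. System Model

### A. System Description

Time is measured in channel uses and information in nats. The UEs form clusters of size $N_c$. In each slot $s\ge1$, each cluster has $L_{\rm co}$ common bits and each UE has $L_{\rm id}$ individual bits. All these bits are independent and uniform. The status of a UE in slot $s$ consists of its $L_h=L_{\rm co}+L_{\rm id}$ bits from that slot.

The information ratio of [3] is then $\alpha=(L_{\rm id}+L_{\rm co}/N_c)/L_h$. Put $k=\alpha L_h\ln2$ and $K=Nk$, so that $K$ is the size of the broadcast packet. We fix the channel and let $N\to\infty$ with

$$k/\ln N\to\infty,\qquad N_ck/K^{2/3}\to0. \tag{1}$$

For bounded clusters, (1) means $\ln N\ll L_h\ll N^2$.

Each UE observes the input $X_t$ through its own copy of one of two memoryless channels.

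- **Additive white Gaussian noise (AWGN) channel.** Here $Y_t=X_t+Z_t$ with $Z_t$ standard normal, and $\limsup_T T^{-1}\sum_{t\le T}\mathbb E X_t^2\le\gamma$. We have $C=\frac12\ln(1+\gamma)$ and $V=\frac{\gamma(\gamma+2)}{2(1+\gamma)^2}$. Put $\rho=\frac{\gamma}{1+\gamma}$ and $\theta=\frac{\rho}{2C}$.
- **Binary erasure channel (BEC).** The bit $X_t$ is received if $Z_t=1$, which has probability $p\in(0,1)$, and is erased if $Z_t=0$. We have $C=p\ln2$ and $V=p(1-p)\ln^22$. Put $\theta=1$.

We write $f$ for densities or mass functions, $f^*$ for the i.i.d. capacity-achieving output law, and $Q$ for the Gaussian tail function. We put $M=K/C$.

### B. Admissible Schemes

The BS and the UEs share randomness $\Xi$ that is independent of the statuses and the noise. The input $X_t$ is any function of $\Xi$ and the statuses up to slot $t$.

In slot $t$, UE $n$ uses $\Xi$ and its outputs so far to produce a timestamp $u_n(t)\in\{0,\dots,t\}$. If $u_n(t)\ge1$, it also produces an estimate of its status in slot $u_n(t)$. A scheme is *admissible* if, for every $n$ and $t$, the probability of a wrong estimate is at most $K^{-3}$. This requirement replaces the ideal error detection implicit in [3].

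Random update arrivals and idle set-up slots only restrict the encoder, so our lower bound also covers them. Our constructions assume neither.

### C. Formulation of AoI

The average AoI is

$$\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\mathbb E[t-u_n(t)].$$

Let $\Delta^*$ be its infimum over admissible schemes, and define the coefficient $\kappa_N$ by

$$\Delta^*=\frac M2+\kappa_N\Phi,\qquad \Phi=\frac34\left(\frac{2V}{C^2}\right)^{1/3}M^{2/3}.$$

This normalization comes from the identity

$$K^{2/3}\min_{a>0}\left\{\frac a{2C^2}+\frac{zV}{2a^2}\right\}=z^{1/3}\Phi,\qquad z>0. \tag{2}$$

It balances the cost of a rate backoff $\delta=aK^{-1/3}$ against a decoding delay $zV/(2\delta^2)$.

## III. Analysis of the Minimum Average AoI

We begin with the converse.

**Theorem 1.** Under (1), on either channel, $\liminf_{N}\kappa_N\ge\theta^{1/3}$.

*Proof:* See Appendix C, which uses Appendices A and B.

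The proof follows the log-likelihood ratio between the output law of the code and $f^*$. This process measures unused capacity and is essentially nondecreasing. It responds to past noise only to the extent that the past input is known. A nondecreasing process must lag behind a noisy random walk, and we show that the running maximum has the smallest long-run lag. The running maximum is also the process that governs decoding of a tree code, which explains the next result.

**Theorem 2.** Under (1), on either channel, round robin sampling followed by one random tree code gives $\limsup_N\kappa_N\le1$.

*Proof:* See Appendix D.

Random tree codes are classical [13], and our threshold decoder is close to that of [9]. On the AWGN channel, Theorems 1 and 2 differ by the factor $\theta^{1/3}$. The next theorem shows that the lower bound has the correct dependence on the SNR.

**Theorem 3.** There is an absolute constant $c_0$ such that, under (1), the AWGN channel satisfies $\limsup_N\kappa_N\le c_0\theta^{1/3}$ for every fixed $\gamma>0$.

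*Proof:* See Appendix E.

The construction superposes [14] about $\log_9(1+\gamma)$ tree codes. An upper layer is disturbed mainly by lower layers, whose energy is nearly constant. Such interference produces little dispersion, an effect studied for block codes by Scarlett, Tan, and Durisi [15]. Hence long decoding delays are concentrated in the lowest layers, which serve a small fraction of the UEs.

**Corollary 1.** Assume (1). On the BEC, $\kappa_N\to1$. On the AWGN channel, both $\liminf_N\kappa_N$ and $\limsup_N\kappa_N$ tend to $1$ as $\gamma\to0$, and both are $\Theta((\ln\gamma)^{-1/3})$ as $\gamma\to\infty$.

*Proof:* Combine Theorems 1–3. On the AWGN channel, $\theta\to1$ as $\gamma\to0$ and $\theta\ln\gamma\to1$ as $\gamma\to\infty$. ∎

## IV. Transmission Scheme Selection

### A. Broadcast and Unicast

Give the strategies of [3] zero waiting, no set-up time, and error-free transmission at rate $C$. Their formulas then yield the following values.

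| Strategy | Average AoI | Asymptotic ratio to $\Delta^*$ |
|---|---|---|
| Broadcast, non-preemptive | $3M/2$ | $3$ |
| Unicast, non-preemptive | $(1+\frac1{2N})M/\alpha$ | $2/\alpha$ |
| Unicast, preemption in buffer | $(\frac12+\frac1N)M/\alpha$ | $1/\alpha$ |

### B. Block Coding of Groups

A natural compromise encodes groups of clusters in blocks of length $m$ at rate $C-\delta<C$. The following comparison uses the normal approximation $\epsilon=Q(\delta\sqrt{m/V})$ for the block error rate. None of our theorems depends on it.

The last strategy in the table, applied to groups, has AoI $\frac{1+\epsilon}{2(1-\epsilon)}\frac K{C-\delta}+m$. This exceeds $M/2$ by at least $K\delta/(2C^2)+M\epsilon+m$. An excess below $K^{2/3}\ln K$ requires $\epsilon\le K^{-1/3+o(1)}$, and hence $m\ge(\frac23-o(1))V\delta^{-2}\ln K$. By (2), the excess is at least $(1-o(1))(\frac43\ln K)^{1/3}\Phi$. Within this approximation, no group size attains the optimal second-order term.

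## V. Numerical Results

The table evaluates Theorems 1 and 2 on the AWGN channel. Its entries bound the limit points of $\kappa_N$ and are not simulations at finite $N$.

| $\gamma$ | $0.1$ | $1$ | $3$ | $10$ |
|---|---|---|---|---|
| Lower bound | $0.984$ | $0.896$ | $0.814$ | $0.723$ |
| Upper bound | $1$ | $1$ | $1$ | $1$ |

At $\gamma=3$, the value used in most experiments of [3], no code improves the second-order term of Theorem 2 by more than 19%. We have not optimized $c_0$, and we claim no gain from layering at these SNRs.

## VI. Conclusion

For large homogeneous downlinks without feedback that satisfy (1), one tree code attains the minimum AoI to second order on the erasure channel. On the Gaussian channel, it is nearly optimal at low SNR, while a layered code attains the optimal order of the coefficient at high SNR. The exact Gaussian coefficient at a fixed SNR remains open, as does a sharp converse for updates of bounded length.

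## Appendix A: An Extremal Property of the Running Maximum

We use two published facts.

- **Efron [16].** Let $U,U'$ be independent with log-concave densities, and let $\psi$ be nondecreasing in each argument. Then $\mathbb E[\psi(U,U')\mid U+U'=s]$ is nondecreasing in $s$.
- **Sparre Andersen [17, Sec. XII.8].** For a walk with i.i.d. steps and $S_0=0$, the index of the first minimum of $S_0,\dots,S_j$ has mean $\sum_{r=1}^j\Pr(S_r<0)$. By time reversal, this is also the mean distance from $j$ to the last maximum.

**Lemma 1.** For each $d>0$ there is an integer $J$ with the following property. Let $\xi_1,\dots,\xi_J$ be independent standard normal variables. Let $0=w_0\le w_1\le\dots\le w_J$, where $w_j$ is a Lipschitz function of $\xi_1,\dots,\xi_j$ with $|\partial_iw_j|\le1$ and $\mathbb E[w_j-w_{j-1}]\le d$. Then

$$\max_{j\le J}\lambda_j\ge\frac1{2d^2}-1,\qquad\text{where }\lambda_j=\sum_{i\le j}\mathbb E[1-\partial_iw_j].$$

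*Proof:* In this proof, constants depend only on $d$, and error terms as $J\to\infty$ are uniform in $(w_j)$.

Adding nondecreasing constants, we may assume $\mathbb Ew_j=jd$. We may also assume $\lambda_j\le1/(2d^2)$ for all $j\le J$. Extend the sequence $(\xi_j)$ indefinitely, set $w_j=w_J$ for $j>J$, and put

$$B_j=\sum_{i\le j}\xi_i,\qquad S_j=B_j+jd,\qquad v_j=S_j-w_j.$$

For $i\le j\le J$ we have $0\le\partial_iv_j\le2$ and $\mathbb Ev_j=0$. Gaussian integration by parts gives $\lambda_j=\mathbb E[v_jB_j]$, and the Gaussian Poincaré inequality gives $\mathbb Ev_j^2\le2\lambda_j$. Thus, for all $j$,

$$\|v_j\|_2=O(1+(j-J)^+). \tag{3}$$

Call $a$ a *record* if $S_a>S_i$ for all $0\le i<a$, and denote this event by $\mathcal R_a$. Time $0$ is a record. Let $\mathcal N_{a,r}$ be the event that $S_{a+i}\le S_a$ for $1\le i\le r$. Its probability is at most $e^{-d^2r/2}$. The last record up to $j$, denoted by $\sigma_j$, equals $a$ exactly on $\mathcal R_a\cap\mathcal N_{a,j-a}$.

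Put $\pi_a=\Pr(\mathcal R_a)$ and $\beta_a=\mathbb E[B_a\mid\mathcal R_a]$. Let $\zeta'$ be the first positive time at which $S\le0$. Reversing the increments gives $\pi_a=\Pr(\zeta'>a)$ and $\pi_a\beta_a=-\mathbb E[B_{\zeta'};\zeta'\le a]$. The drift is positive and $\Pr(\zeta'=r)\le e^{-d^2r/2}$. Hence $\pi_a\to\pi_\infty>0$, and $\beta_a$ has a finite limit $\beta$.

*Step 1: the walk before a record.* For every Lipschitz function $v(\xi_1,\dots,\xi_a)$ that is nondecreasing in each argument, we claim that

$$\mathbb E[v\,(B_a-\beta_a);\mathcal R_a]\ge0. \tag{4}$$

After reversal, $\mathcal R_a$ becomes $\{S_1,\dots,S_a>0\}$. Two nondecreasing functions of $S_a$ have nonnegative covariance. It therefore suffices to show that $\mathbb E[v\mid S_1,\dots,S_{a-1}>0,\ S_a=s]$ is nondecreasing in $s$.

This is clear for $a=1$. For $a>1$, condition on $S_1,\dots,S_{a-1}>0$. By induction, the mean of $v$ given $(S_{a-1},\xi_a)$ is nondecreasing in both variables. These variables are independent. Their densities are log-concave, since restriction to a convex set and marginalization preserve log-concavity. Efron's theorem completes the induction.

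Apply (4) with the increments after $a$ held fixed, and sum over $a$. This gives

$$\mathbb E[v_jB_j]\ge\mathbb E[v_j(\beta_{\sigma_j}+B_j-B_{\sigma_j})].$$

Since $\sigma_j\to\infty$, we have $\|\beta_{\sigma_j}-\beta\|_2\to0$. Summing over $j\le J$ and using (3) yields

$$\sum_{j\le J}\mathbb E[v_jB_j]\ge\sum_{a\le J}A_a-o(J), \tag{5}$$

where

$$A_a=\sum_{r\ge0}\mathbb E[v_{a+r}(\beta+B_{a+r}-B_a);\ \mathcal R_a\cap\mathcal N_{a,r}].$$

Here we have added the terms with $a+r>J$. By Hölder's inequality and (3), their total is $O(\sum_r(1+r)^3e^{-d^2r/8})=O(1)$.

The same derivation gives equality in (5), up to $o(J)$, for any $L^2$-bounded sequence such that, on $\{\sigma_j=a\}$, $v_j$ depends only on $\xi_{a+1},\dots,\xi_j$.

*Step 2: the walk after a record.* Let $\zeta$ be the first positive record. The equality case $v_j\equiv1$ gives

$$\mathbb E\sum_{0\le r<\zeta}(\beta+B_r)=0. \tag{6}$$

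On the event $\{\zeta>i\}$ we then have

$$\mathbb E\Big[\sum_{i\le r<\zeta}(\beta+B_r)\ \Big|\ \xi_1,\dots,\xi_i\Big]\le0. \tag{7}$$

To see this, cut $[i,\zeta)$ at the records of the walk restarted at $i$. The time $\zeta$ is one of these records. By (6) and the strong Markov property, a piece starting at $t<\zeta$ has conditional mean $B_t\,\mathbb E\zeta$. This is nonpositive because $B_t\le S_t\le0$.

Now substitute

$$v_{a+r}=v_a+(S_{a+r}-S_a)-\sum_{i=1}^r(w_{a+i}-w_{a+i-1})$$

into $A_a$. All sums converge absolutely by the exponential bound on $\Pr(\mathcal N_{a,r})$. The first term contributes zero by (6). The last term, with its minus sign, contributes a nonnegative amount by (7), since each increment of $w$ is nonnegative and known at time $a+i$. Therefore

$$A_a\ge\pi_ac_d,\qquad c_d=\mathbb E\sum_{0\le r<\zeta}S_r(\beta+B_r).$$

By (5), $\max_j\lambda_j\ge\pi_\infty c_d-o(1)$.

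*Step 3: the constant.* Take $v_j=S_j-\max_{0\le i\le j}S_i$. This sequence is bounded in $L^2$, is an equality case of (5), and has $A_a=\pi_ac_d$. Integration by parts and the Sparre Andersen theorem give

$$\mathbb E[v_jB_j]=\mathbb E[j-\sigma_j]=\sum_{r=1}^jQ(d\sqrt r).$$

Since $\int_0^\infty Q(\sqrt x)\,dx=\frac12$, we obtain

$$\pi_\infty c_d=\sum_{r\ge1}Q(d\sqrt r)\ge\frac1{2d^2}-\frac12.$$

Taking $J$ large proves the lemma. ∎

## Appendix B: Residual Uncertainty Near Capacity

Let side information $G$ and inputs $X_1,X_2,\dots$ have any joint law that is independent of the noise. On the AWGN channel, assume finite second moments. Define the residual uncertainty $\mathcal E_m=\sum_{x\le m}e_{x,m}$ by

$$e_{x,m}=\begin{cases}\operatorname{mmse}(X_x\mid G,Y^m)/\rho&\text{(AWGN)},\\ H(X_x\mid G,(Y_t)_{t\le m,\,t\ne x})/\ln2&\text{(BEC)},\end{cases}$$

where mmse denotes the minimum mean squared error. These are the quantities in the I-MMSE relation [18] and the area theorem [19]. The divergence of a good code's output from $f^*$, which appears next, was studied in [20].

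**Lemma 2.** Fix $d>0$, take $J$ from Lemma 1, and consider a sequence of such laws with $\ell\to\infty$. Suppose that

$$W_j=\ln\frac{f(Y^{j\ell}\mid G)}{f^*(Y^{j\ell})}$$

satisfies $\mathbb E[W_j-W_{j-1}]\le d\sqrt{V\ell}$ for $1\le j\le J$. Then

$$\liminf_{\ell}\ \max_{j\le J}\frac{\mathcal E_{j\ell}}\ell\ge\frac1{2d^2}-1.$$

*Proof:* Split the slots into $J$ segments of length $\ell$. We construct a vector $\xi$ that converges in law to the standard normal on $\mathbb R^J$. We also construct variables $\bar W_j$, with $\bar W_0=0$, and $q_{ij}\in[-1,1]$ that have three properties.

(a) $\mathbb E(\bar W_j-\bar W_{j-1})^-\to0$ and $\mathbb E(\bar W_j-\bar W_{j-1})^+\le d+o(1)$.

(b) $q_{ij}=0$ for $i>j$, and $\sum_{i\le j}\mathbb E[1-q_{ij}]=\mathcal E_{j\ell}/\ell+o(1)$.

(c) For each smooth compactly supported $\phi$,
$$\mathbb E[\bar W_j(\xi_i\phi(\xi)-\partial_i\phi(\xi))]=\mathbb E[q_{ij}\phi(\xi)]+o(1).$$

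*These properties imply the lemma.* Let $\varphi$ be the standard normal density on $\mathbb R^J$. By (a), the signed measures $\phi\mapsto\mathbb E[\bar W_j\phi(\xi)]$ have bounded total variation. From any subsequence, extract a further one on which they converge vaguely to measures $\mu_j$. Each $\mu_j-\mu_{j-1}$ is nonnegative and has mass at most $d$.

We may also assume that the measures $\phi\mapsto\mathbb E[q_{ij}\phi(\xi)]$ converge weakly. Their limits have densities $\bar q_{ij}\varphi$ with $|\bar q_{ij}|\le1$. By (c), the distribution $w_j=\mu_j/\varphi$ satisfies $\partial_iw_j=\bar q_{ij}$. It is therefore a Lipschitz function of the first $j$ coordinates. Lemma 1 and (b) give the conclusion.

*Construction for the BEC.* Let $\xi_i$ be the sum of $(Z_x-p)/\sqrt{p(1-p)\ell}$ over segment $i$. Let $\bar W_j=\mathbb E[W_j\mid Z]/\sqrt{V\ell}$. When $U$ is the set of received positions up to $j\ell$,

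$$\mathbb E[W_j\mid Z]=|U|\ln2-H(X_U\mid G).$$

This is nondecreasing in $j$, which gives (a).

Let $\nabla_x$ denote the change in a function of $Z$ when $Z_x$ is switched from $0$ to $1$. For $x\le j\ell$,

$$\nabla_x\mathbb E[W_j\mid Z]=\ln2-H(X_x\mid G,X_{U\setminus\{x\}})\in[0,\ln2].$$

Let $q_{ij}$ be the average of $\nabla_x\mathbb E[W_j\mid Z]/\ln2$ over segment $i$. This gives (b).

Finally, apply $\mathbb E[(Z_x-p)F]=p(1-p)\mathbb E\nabla_xF$ to $F=\phi(\xi)\bar W_j$. For $x$ in segment $i$, Taylor's formula gives

$$\nabla_xF=\frac{\bar W_j\,\partial_i\phi}{\sqrt{p(1-p)\ell}}+\phi\,\nabla_x\bar W_j+O\Big(\frac{1+\bar W_j}\ell\Big).$$

Summing over the segment gives (c) with error $O(\ell^{-1/2})$.

*Construction for the AWGN channel.* A subscript $i$ restricts a norm or inner product to segment $i$. The output law on a segment has divergence at most $\mathbb EW_J=O(\sqrt\ell)$ from $f^*$. For small $s>0$, the variational formula for divergence gives

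$$s\,\mathbb E\big|\|Y\|_i^2-(1+\gamma)\ell\big|\le O(\sqrt\ell)+O(s^2\ell).$$

Take $s=\ell^{-1/4}$. It follows that $\mathbb E\langle X,Z\rangle_i^2=\mathbb E\|X\|_i^2=O(\ell)$, and hence that each of

$$\|X\|_i^2/\ell-\gamma,\qquad\langle X,Z\rangle_i/\ell,\qquad\|Z\|_i^2/\ell-1 \tag{8}$$

is $O(\ell^{-1/4})$ in $L^1$. Define

$$\xi_i=\frac{2\langle X,Z\rangle_i-\gamma(\|Z\|_i^2-\ell)}{2(1+\gamma)\sqrt{V\ell}}.$$

Given $X$, these variables are independent. By rotation invariance, the law of $\xi_i$ depends only on $\|X\|_i^2$. Thus (8) and the central limit theorem give the required normal limit.

Fix a smooth compactly supported $\chi_0:\mathbb R\to[0,1]$ that equals one near zero. Let $\chi$ be the product of $\chi_0(\ell^{1/8}D)$ over the $3J$ quantities $D$ in (8). Then $\chi\to1$ in probability, and $\|\nabla_Z\chi\|=O(\ell^{-3/8})$ uniformly. Set $\bar W_j=\chi W_j/\sqrt{V\ell}$. Property (a) follows from

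$$\mathbb E(W_j-W_{j-1})^-\le\mathbb Ee^{-(W_j-W_{j-1})}\le1.$$

Next, put $\mathbf g=X-\rho Y$, $\hat{\mathbf g}=\mathbb E[\mathbf g\mid G,Y^{j\ell}]$, and

$$\mathbf v=\frac{2X-\gamma Z}{2(1+\gamma)}=\frac V\rho\,\mathbf g+\frac{\gamma}{2(1+\gamma)^2}\,Y.$$

On segment $i$, we have $\nabla_Z\xi_i=\mathbf g/\sqrt{V\ell}$. On the same segment, $\nabla_ZW_j=\hat{\mathbf g}$ if $i\le j$, and $\nabla_ZW_j=0$ otherwise. By (8),

$$\|\mathbf g\|_i^2/\ell\to\rho,\qquad\langle Y,\mathbf g\rangle_i/\ell\to0,\qquad\langle\mathbf v,\mathbf g\rangle_i/\ell\to V.$$

These limits hold in $L^1$ and uniformly on the support of $\chi$.

For $i\le j$, let $q_{ij}$ be $\langle\mathbf g,\hat{\mathbf g}\rangle_i/(\rho\ell)$ clipped to $[-1,1]$, and let $q_{ij}=0$ otherwise. Clipping has an $o(1)$ effect in $L^1$, because

$$2|\langle\mathbf g,\hat{\mathbf g}\rangle_i|\le\|\mathbf g\|_i^2+\mathbb E[\|\mathbf g\|_i^2\mid G,Y^{j\ell}].$$

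We have $\mathbb E\langle\mathbf g,\hat{\mathbf g}\rangle_i=\mathbb E\|\mathbf g\|_i^2-\mathbb E\|\mathbf g-\hat{\mathbf g}\|_i^2$, and $\mathbf g-\hat{\mathbf g}$ is the estimation error of $X$. This gives (b).

Also, $\langle Y,\hat{\mathbf g}\rangle_i$ is a conditional expectation of $\langle Y,\mathbf g\rangle_i$. Hence $\langle\mathbf v,\hat{\mathbf g}\rangle_i/(V\ell)-q_{ij}\to0$ in $L^1$.

Finally, Gaussian integration by parts in $Z$, with $(G,X)$ fixed, gives

$$\mathbb E[\xi_iF]=\mathbb E\langle\mathbf v,\nabla_ZF\rangle_i/\sqrt{V\ell}.$$

Take $F=\phi(\xi)\chi W_j/\sqrt{V\ell}$. Differentiating $\phi$ contributes $\mathbb E[\bar W_j\partial_i\phi]+o(1)$. Differentiating $W_j$ contributes $\mathbb E[q_{ij}\phi]+o(1)$. Differentiating $\chi$ contributes $O(\ell^{-3/8})$, since $\mathbb E|W_j|=O(\sqrt\ell)$. This proves (c). ∎

## Appendix C: Proof of Theorem 1

Take a subsequence attaining $\liminf\kappa_N$, and admissible schemes with $\Delta\le\Delta^*+1$. We may assume $\Delta\le M/2+O(K^{2/3})$. Since there is no feedback, giving all UEs the same channel output changes neither the AoI nor admissibility.

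Choose $T\ge K^3$ such that, over slots $1,\dots,T$, the average AoI is at most $\Delta+1$ and the average power is at most $\gamma+1/K$. Replace the inputs after $T$ by independent capacity-achieving symbols. Let $\mathcal M$ consist of all statuses and these symbols.

A *delivery* is a triple $(n,s,t)$ with $t\le T$ such that $s=u_n(t)$ exceeds zero and all earlier values of $u_n$. Its *claim* consists of $n$, $s$, and the estimate made at time $t$. Define

$$R=\frac kT\,\mathbb E[\text{number of deliveries}],\qquad\Gamma_m=\frac kT\,\mathbb E\sum_{(n,s,t)}\min\{t-s,m\}.$$

*Step 1: age in terms of rate and delay.* List the deliveries of one UE as $(s_i,t_i)$, and put $s_0=0$. Let $g_i=s_i-s_{i-1}$ and $D_i=\min\{t_i-s_i,m\}$. Append a final gap that ends at $T$ and has $D_i=0$.

Count the pairs $s\le t\le T$ for which no timestamp of at least $s$ has been delivered by $t$. This gives

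$$\sum_{t\le T}(t-u_n(t))\ge\sum_i\Big(\frac{g_i^2}2+g_iD_i\Big)-\frac T2.$$

Since $(g_i+D_i-M)^2\ge0$, each summand is at least $Mg_i-M^2/2+(M-m/2)D_i$. Averaging over UEs and time gives, for every $m\ge0$,

$$\Delta\ge\frac M2+\frac{K(C-R)}{2C^2}+\Big(1-\frac m{2M}\Big)\frac{\Gamma_m}C-O(1). \tag{9}$$

*Step 2: unused capacity.* Any $r$ claims with distinct pairs $(n,s)$ specify at least $rk/\ln2$ independent bits. A fixed set of $r$ such claims is therefore correct with probability at most $e^{-rk}$.

Let $F$ be a random set of correct claims, drawn from slots whose statuses are independent of $G$. Given $F$ and $G$, the law of $\mathcal M$ is supported on an event of prior probability at most $e^{-k|F|}$. Thus

$$I(\mathcal M;F\mid G)\ge k\,\mathbb E|F|. \tag{10}$$

Apply (10) to all correct claims, with $G=\Xi$. At most $NTK^{-3}$ claims are wrong on average. Identifying them costs entropy at most $NTh_b(K^{-3})$, where $h_b$ is the binary entropy. Hence $I(\mathcal M;Y^T\mid\Xi)\ge T(R-O(1/K))$.

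Put $\delta_t=\mathbb E\ln[f(Y_t\mid Y^{t-1},\Xi)/f^*(Y_t)]$. This is nonnegative, and it is zero for $t>T$. We have

$$I(\mathcal M;Y^T\mid\Xi)+\sum_t\delta_t=\sum_{t\le T}\mathbb E\ln\frac{f(Y_t\mid X_t)}{f^*(Y_t)}\le T(C+1/K).$$

Consequently,

$$0\le\frac1T\sum_t\delta_t\le C-R+O(1/K). \tag{11}$$

By (11) and (9) with $m=0$, we can pass to a subsequence on which $K^{1/3}(C-R)\to a\in[0,\infty)$.

Fix $a'>a$ and $\varepsilon>0$, and put $\ell=\lceil\varepsilon K^{2/3}\rceil$ and $d=a'\sqrt{\varepsilon/V}$. Let $\tau$ be independent and uniform on $\{0,\dots,T-1\}$, and let $G=(\tau,\Xi,Y^\tau)$. From now on, index $X$, $Y$, and $Z$ relative to $\tau$.

By (11), the hypothesis of Lemma 2 holds for large $N$. Hence there is $m=j\ell$, with $1\le j\le J$, such that

$$\mathcal E_m\ge K^{2/3}\Big(\frac V{2a'^2}-\varepsilon-o(1)\Big). \tag{12}$$

*Step 3: residual uncertainty forces delay.* We show that

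$$\Gamma_m\ge\theta C\,\mathcal E_m-o(m). \tag{13}$$

Let $\hat F$ contain the claims of deliveries with $\tau<s\le t\le\tau+m$. It is a function of $(G,Y^m)$. Let $F$ contain its correct claims, so that $\Pr(F\ne\hat F)\le NmK^{-3}=o(1)$.

A delivery with $t\ge m$ is counted for exactly $(m-(t-s))^+$ values of $\tau$. There are at most $Nm$ other deliveries. Therefore

$$k\,\mathbb E|F|=Rm-\Gamma_m+o(m). \tag{14}$$

Put $\mathcal H_x=(F,G,Y^{x-1})$. We have $H(F\mid G,Y^m)\le Nm\,h_b(K^{-3})=o(m)$. The chain rule and (10) now give

$$mC+o(m)\ge I(\mathcal M;Y^m\mid G)\ge k\,\mathbb E|F|+\sum_{x\le m}I(\mathcal M;Y_x\mid\mathcal H_x)-o(m). \tag{15}$$

The set of decoded updates depends on the noise, so conditioning on $F$ alters the channel. We measure this effect by $\eta_x=I(Z_x;\mathcal M,\mathcal H_x)$.

Given $(\mathcal M,G)$, the set $F$ is determined by its pairs $(n,s)$. They form a subset of $Nm$ possible pairs, with mean size $O(m/k)$. By the chain rule and (1),

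$$\sum_x\eta_x\le H(F\mid\mathcal M,G)=O\Big(\frac{m\ln K}k\Big)=o(m). \tag{16}$$

It suffices to prove that

$$I(\mathcal M;Y_x\mid\mathcal H_x)\ge\theta C\,e_{x,m}-\omega\big(\eta_x+\Pr(F\ne\hat F)\big), \tag{17}$$

where $\omega$ depends only on the channel and tends to zero at zero. We can take $\omega$ bounded, because $e_{x,m}$ is bounded. Then (14)–(17) and $R\to C$ give (13).

To prove (17), let $\hat{\mathcal H}_x=(\hat F,G,Y^{x-1})$.

*BEC.* The left side of (17) is at least $pH(X_x\mid\mathcal H_x,Z_x=1)$. Compare the law of $(X_x,\mathcal H_x)$ given $Z_x=1$ with the law of $(X_x,\hat{\mathcal H}_x)$ given $Z_x=0$. By Pinsker's inequality, their total variation distance is $O(\sqrt{\eta_x}+\Pr(F\ne\hat F))$.

The conditional entropy of a bit is uniformly continuous in this distance, as one sees by clipping the predicted probabilities away from $0$ and $1$. Finally,

$$H(X_x\mid\hat{\mathcal H}_x,Z_x=0)\ge H(X_x\mid G,Y^m,Z_x=0)=e_{x,m}\ln2.$$

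This proves (17) for the BEC.

*AWGN channel.* Let $\tilde Y=X_x+\tilde Z$ with a fresh standard normal $\tilde Z$. Let $\tilde f$ be the density of $\tilde Y$ given $\mathcal H_x$, and define $\psi\ge0$ by

$$\tilde f(y)=(2\pi)^{-1/2}e^{-\psi(y)^2/2}.$$

The nonnegative function $\phi=\psi^2/2$ satisfies $\phi''\le1$, because $1-\phi''$ is a posterior variance. Thus $0\le\phi(y-\phi'(y))\le\phi(y)-\phi'(y)^2/2$, so $\psi$ is 1-Lipschitz.

Put $\tilde e=\operatorname{mmse}(X_x\mid\tilde Y,\mathcal H_x)\le1$. The I-MMSE relation [18] expresses mutual information as half the integral of the MMSE over the SNR. Since the MMSE is nonincreasing in the SNR,

$$\mathbb E\psi(\tilde Y)^2=1+2I(X_x;\tilde Y\mid\mathcal H_x)\ge1+\tilde e.$$

Talagrand's inequality [21] states that a law with divergence $\eta$ from the standard normal can be coupled to it with mean squared distance at most $2\eta$. Applying it to $Z_x$ given $(\mathcal M,\mathcal H_x)$ yields

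$$\|\psi(Y_x)\|_2\ge\sqrt{1+\tilde e}-\sqrt{2\eta_x}.$$

Write $h$ for differential entropy. Data processing gives $h(Y_x\mid\mathcal H_x)\ge-\mathbb E\ln\tilde f(Y_x)-\eta_x$, while $h(Y_x\mid\mathcal M,\mathcal H_x)=\frac12\ln(2\pi e)-\eta_x$. Subtracting,

$$I(\mathcal M;Y_x\mid\mathcal H_x)\ge\tfrac12\big(\mathbb E\psi(Y_x)^2-1\big)\ge\tfrac12\tilde e-2\sqrt{\eta_x}.$$

Now $\tilde e=\operatorname{mmse}(\tilde Z\mid\tilde Y,\mathcal H_x)$, and $\operatorname{mmse}(Z_x\mid Y_x,\hat{\mathcal H}_x)\ge\rho e_{x,m}$. The two joint laws involved differ by at most $\sqrt{\eta_x/2}+\Pr(F\ne\hat F)$ in total variation. The MMSE of a standard normal variable is uniformly continuous in this distance, as one sees by clipping the variable. Since $\rho/2=\theta C$, this proves (17).

*Step 4: conclusion.* Substituting (12) and (13) into (9) gives

$$\liminf\frac{\Delta-M/2}{K^{2/3}}\ge\frac a{2C^2}+\frac{\theta V}{2a'^2}-\theta\varepsilon.$$

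Let $\varepsilon\downarrow0$ and $a'\downarrow a$. The left side is finite, so $a>0$, and (2) completes the proof. ∎

## Appendix D: Proof of Theorem 2

We again give all UEs the same output. Fix $a>0$, and put $\delta=aK^{-1/3}$ and $\ell=\lceil\sqrt K\rceil$. Each block of $\ell$ slots carries a whole number of bits amounting to $b=\ell(C-\delta)+O(1)$ nats.

*Sampling.* The BS writes cluster updates into a bit stream in cyclic order. It samples each update at the start of the block that carries its first bit. Suppose the first $j'$ blocks are known at time $t$. The $i$th most recent complete update in these blocks was sampled no earlier than $j'\ell-(i+1)N_ck\ell/b-\ell$. Averaging over clusters and using (1), the mean age is at most

$$\frac K{2(C-\delta)}+(t-j'\ell)+o(K^{2/3}). \tag{18}$$

*Encoding.* A *path* of length $j$ is a sequence of $j$ block messages. Each path receives an independent codeword, which is sent in block $j$ if that path occurs. On the BEC, codewords are uniform. On the AWGN channel, they are i.i.d. normal with variance $\gamma$, conditioned to have energy in $[\ell\gamma-1,\ell\gamma]$. This event has probability $\Omega(\ell^{-1/2})$, which exceeds $1/K$ for large $N$.

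Let $\imath(\mathbf x;\mathbf y)=\ln[f(\mathbf y\mid\mathbf x)/f^*(\mathbf y)]$. For every $\mathbf y$, a random codeword satisfies $\mathbb Ee^{\imath(\mathbf X;\mathbf y)}\le K$.

*Decoding.* The *score* of a block is $\imath-b-6\ln K$. A path *passes* if all suffix sums of its scores are nonnegative. In particular, the empty path passes. After block $j$, a UE uses a longest passing path whose length lies in $(j-K,j]$. If there is none, it guesses its current status. Its age is thus always $O(K^{3/2})$.

Among paths of a given length, at most $e^{rb}$ first differ from the true path in the $r$th block from the end. By Markov's inequality, each passes with probability at most $e^{-rb}K^{-5r}$. Hence a wrong path in the search window passes with probability at most $2K^{-4}$.

*Delay.* The true scores are i.i.d. with mean $\ell\delta(1+o(1))$, because $\ell\delta\gg\ln K$. Let $S_r$ be the sum of the last $r$ true scores. The longest passing prefix of the true path has length $j-\Lambda$, where $\Lambda$ is the index of the first minimum of $S_0,\dots,S_j$.

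Chernoff's bound gives $\Pr(S_r<0)\le e^{-cr\ell\delta^2}$ for a constant $c>0$. Thus $\Pr(\Lambda\ge K)\le K^{-4}$ for large $N$. The scheme is therefore admissible, and errors add $o(1)$ to its AoI.

The central limit theorem gives $\Pr(S_r<0)\to Q(\sqrt x)$ whenever $r\ell\delta^2/V\to x>0$. Since $\ell\delta^2\to0$, the Sparre Andersen theorem and dominated convergence give, uniformly in $j$,

$$\ell\,\mathbb E\Lambda=\ell\sum_{r=1}^j\Pr(S_r<0)\le(1+o(1))\frac V{\delta^2}\int_0^\infty Q(\sqrt x)\,dx=(1+o(1))\frac V{2\delta^2}.$$

Insert this into (18) and optimize $a$ using (2). ∎

## Appendix E: Proof of Theorem 3

For $\gamma<8$, $\theta$ is bounded below and Theorem 2 suffices. Otherwise, put $\nu=\lfloor\log_9(1+\gamma)\rfloor$ and $A=(1+\gamma)^{1/\nu}\in[9,81)$. Keep $\ell$ and $\delta$ from Appendix D. Error terms below may depend on $\gamma$, while $c_1,c_2,c_3$ are absolute constants.

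*Layers.* Layer $i\in\{1,\dots,\nu\}$ has power $P_i=A^i-A^{i-1}$ and backoff $\delta_i=\frac\delta2(\frac23)^i$. It carries $b_i=\ell(C/\nu-\delta_i)+O(1)$ nats per block.

Divide the clusters among the layers in proportion to the $b_i$, up to rounding, and form one cyclic stream per layer. Each layer serves a fraction $1/\nu+o(1)$ of the UEs. Since $\sum_i\delta_i\le\delta$, the bound (18) holds within each layer.

*Encoding.* Draw the codebooks from layer $\nu$ downward. A codeword of layer $i$ is indexed by the current paths of layers $i,\dots,\nu$. It is drawn i.i.d. normal with variance $P_i$, subject to two conditions:

- its energy lies in $[\ell P_i-\nu-1,\ \ell P_i-\nu]$;
- its inner product with each corresponding higher-layer codeword lies in $[-1,1]$.

The sum of the layers then has energy at most $\ell\gamma$.

The conditions hold with probability at least $K^{-\nu}$ for large $N$. Indeed, the projection onto the span of the higher codewords has norm below a suitable multiple of $\ell^{-1/2}$ with probability $\Omega(\ell^{-(\nu-1)/2})$. The orthogonal component then meets the energy condition with probability $\Omega(\ell^{-1/2})$.

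*Decoding.* Let $\mathbf y_i$ be a block of output minus the layers above $i$. Use the metric

$$\imath_i(\mathbf x)=\frac\ell2\ln A+\frac{\|\mathbf y_i\|^2}{2A^i}-\frac{\|\mathbf y_i-\mathbf x\|^2}{2A^{i-1}}$$

and the score $\imath_i-b_i-(\nu+5)\ln K$. An unconditioned normal codeword has $\mathbb Ee^{\imath_i}=1$, so a conditioned one has $\mathbb Ee^{\imath_i}\le K^\nu$.

Decode from the top as in Appendix D, never exceeding the length accepted in the layer above. If a layer has no passing path in the window, its UEs and those of all lower layers guess. With the true higher paths, a wrong path in the window passes with probability at most $2K^{-4}$ in each layer.

*Delay.* Fix the current block $j$ and condition on the transmitted codewords. The true scores of layer $i$ are independent across blocks and have means $\ell\delta_i+O(\ln K)$. Each centered score has the form

$$\langle\mathbf a,Z\rangle+a_0(\|Z\|^2-\ell),\qquad\|\mathbf a\|^2\le4\ell A^{1-i},\quad|a_0|\le A^{1-i}/2.$$

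Its log moment generating function at $|s|\le\frac12$ is at most $5\ell s^2A^{1-i}$.

Let $S_{i,r}$ be the sum of the last $r$ true scores of layer $i$. Let $T_i$ be the least positive integer such that

$$\tfrac12r\ell\delta_i<S_{i,r}<\tfrac32r\ell\delta_i\qquad\text{for all }T_i\le r\le j. \tag{19}$$

For large $N$, a violation at $r$ requires a centered deviation of at least $r\ell\delta_i/4$. The maximal inequality for the exponential supermartingales with $s=\pm\delta_iA^{i-1}/40$ gives

$$\Pr(T_i>r)\le2\exp\big(-r\ell\delta_i^2A^{i-1}/320\big).$$

Since $\delta_i^2A^{i-1}\ge4^i\delta^2/36$, we get $\ell\,\mathbb ET_i\le\ell+c_14^{-i}/\delta^2$.

Put $\Lambda_{\nu+1}=0$. Let $j-\Lambda_i$ be the greatest length, at most $j-\Lambda_{i+1}$, at which the true path of layer $i$ passes. Put $r_0=\max\{\Lambda_{i+1},T_i\}$.

If $r_0\le j$, a minimizer $r$ of $S_{i,r}$ over $[r_0,j]$ gives a passing prefix of length $j-r$, and (19) forces $r<3r_0$. If $r_0>j$, then $\Lambda_i<r_0$. In both cases $\Lambda_i\le3(\Lambda_{i+1}+T_i)$. Therefore

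$$\sum_i\Lambda_i\le\frac32\sum_i3^iT_i,\qquad\ell\sum_i\mathbb E\Lambda_i\le\frac{c_2}{\delta^2}+O(\ell).$$

The tail bound also gives $\Pr(\max_i\Lambda_i\ge K)\le K^{-4}$ for large $N$. Hence the scheme is admissible, and errors add $o(1)$ to its AoI. Averaging (18) over the layers gives

$$\Delta\le\frac K{2(C-\delta)}+\frac{c_2}{\nu\delta^2}+o(K^{2/3}).$$

For $\gamma\ge8$, we have $V\ge40/81$ and $\theta\ge8/(9\nu\ln81)$. Thus $c_2/\nu\le c_3\theta V/2$, and (2) gives $\limsup\kappa_N\le(c_3\theta)^{1/3}$. ∎
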